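\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{BALA}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf\Large One Potential for the Bundle-based Augmented Lagrangian Algorithm:\\ A Short Proof and Faster Primal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sublinear convergence theorem of Liao and Zheng for their bundle-based augmented Lagrangian algorithm (\alg). Earlier proofs pass to the proximal bundle method and count descent steps and null steps separately. We use one bounded potential that grows by a fixed amount at \emph{every} iteration. The argument treats primal and dual accuracy together. It recovers the dual complexity $\bigO(\epsilon^{-3})$ and lowers the primal complexity from $\bigO(\epsilon^{-6})$ to $\bigO(\epsilon^{-3})$, without averaging. With a tuned penalty, both become $\bigO(\epsilon^{-2})$.
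\end{abstract}

\section{Introduction}

This paper concerns the convex problem
\begin{equation}\label{P}\tag{P}
p^\star:=\min_{x\in\RR^n}\ \ip{c}{x}\quad\text{subject to}\quad \A x=b,\quad x\in\Omega,
\end{equation}
where $\A:\RR^n\to\RR^m$ is linear and $\Omega$ is compact and convex. As in \cite{LZ25}, we assume Slater's condition: some point in the relative interior of $\Omega$ satisfies $\A x=b$.

\medskip\noindent\textbf{Bundle-based augmented Lagrangian method.}
The algorithm \alg{} of Liao and Zheng \cite{LZ25} minimizes the augmented Lagrangian of \eqref{P}, with penalty $\rho$, over a small subset of $\Omega$. It accepts the resulting multiplier (a \emph{descent step}) only if the dual cost drops enough. Otherwise it only revises the subset (a \emph{null step}). Their main complexity result \cite[Theorem 4]{LZ25} says that, for fixed $\rho$, dual accuracy $\epsilon$ takes $\bigO(\epsilon^{-3})$ iterations and primal accuracy $\epsilon$ takes $\bigO(\epsilon^{-6})$. For a tuned $\rho$, the bounds are $\bigO(\epsilon^{-2})$ and $\bigO(\epsilon^{-4})$.

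\medskip\noindent\textbf{Related works.}
The proof in \cite{LZ25} identifies \alg{} with a proximal bundle method (PBM) on the dual and invokes the complexity theorem of D\'iaz and Grimmer \cite{DG23}, which refines that of Kiwiel \cite{Kiw00}. Primal errors are then bounded by the square root of the dual error, as in Ding and Grimmer \cite{DiG23}.

The analyses \cite{Kiw00,DG23} have two levels: they bound the length of each run of null steps, and then sum over the descent steps. Recent work keeps this structure. Liao and Zheng \cite{LZ26} study the runs independently of the descent test, which covers H\"older smoothness and improves the dependence on the test parameter. Under quadratic growth, Lin and Zhang \cite{LinZ26} use the model proximal gap (our $\delta_k$) as a stopping certificate and as a potential for null steps, and they count descent steps separately. The view of null steps as Frank--Wolfe steps \cite{FW56} appears in Liang \cite{Lia24} and in Fersztand and Sun \cite{FS24}.

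\medskip\noindent\textbf{Our contributions.}
We prove the theorem with a single telescoping sum. The one-step estimates in Lemma~\ref{lem:step} are primal forms of known PBM estimates \cite{Kiw00,DG23}, and we derive them from scratch. What is new, to our knowledge, is the potential \eqref{eq:V}, which combines them so that neither kind of step has to be counted. The same potential gives the improved primal rates. The proof uses no convergence result for bundle, proximal point, or augmented Lagrangian methods.

One misprint needs correcting. The tuned penalty appears in \cite[Theorem 4]{LZ25} as $\rho=\epsilon$, but it should be $\rho=1/\epsilon$. Indeed, \cite[Theorem 2]{LZ25} tunes the proximal stepsize to $1/\epsilon$, and that stepsize is $\rho$ \cite[Appendix B.1]{LZ25}. For the literal choice $\rho=\epsilon$, we prove the stated primal bound and give a counterexample to the stated dual bound.

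\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} recalls \alg{}. Section~\ref{sec:conv} presents the convergence guarantees, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:example} contains the counterexample, on which no proof depends.

\section{Preliminaries}\label{sec:prelim}

\subsection{The algorithm \alg}

Write $r(x)=b-\A x$ and
\[
\calL(x,y)=\ip{c}{x}+\ip{y}{r(x)},\qquad
\calL_\rho(x,y)=\calL(x,y)+\frac\rho2\|r(x)\|^2,\qquad
g(y)=-\min_{x\in\Omega}\calL(x,y).
\]
Under Slater's condition, $g$ has a minimizer $y^\star$, and $g^\star:=g(y^\star)=-p^\star$ \cite[Section 5.2.3]{BV04}.

Fix $\rho>0$, $\beta\in(0,1)$, points $x_1=w_1$ and $y_1$, and a nonempty closed convex set $\Omega_1\subseteq\Omega$. Iteration $k\ge1$ of \alg{} \cite[Algorithm 3 and Assumption 3.1]{LZ25} has three parts.
\begin{enumerate}
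\item[a)] \textbf{Candidates.} Compute $w_{k+1}\in\argmin_{x\in\Omega_k}\calL_\rho(x,y_k)$ and $z_{k+1}=y_k+\rho\, r(w_{k+1})$.
\item[b)] \textbf{Test.} With $g_k(y)=-\min_{x\in\Omega_k}\calL(x,y)$, check whether
\begin{equation}\label{eq:test}
g(y_k)-g(z_{k+1})\ge\beta\big(g(y_k)-g_k(z_{k+1})\big).
\end{equation}
If so, set $(x_{k+1},y_{k+1})=(w_{k+1},z_{k+1})$ (descent step). If not, set $(x_{k+1},y_{k+1})=(w_k,y_k)$ (null step).
\item[c)] \textbf{Update.} Choose any closed convex $\Omega_{k+1}\subseteq\Omega$ that contains some $v_{k+1}\in\argmin_{x\in\Omega}\calL(x,z_{k+1})$ and, after a null step, also contains $w_{k+1}$.
\end{enumerate}

\subsection{Two constants}

Our bounds involve two constants, neither of which depends on $\rho$, $\beta$ or $\epsilon$. The first is any $D>0$ with $\|\A(x-x')\|\le D$ for all $x,x'\in\Omega$. Since \eqref{P} is feasible, $\|r(x)\|\le D$ on $\Omega$.

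The second is any $R\ge1$ such that
\begin{equation}\label{eq:R}
|\ip{y}{r(x)}|\le R\,\|r(x)\|\qquad\text{whenever } x\in\Omega \text{ and } g(y)\le g(y_1).
\end{equation}
Such an $R$ exists by Slater's condition. Indeed, there is $\sigma>0$ such that every vector of norm $\sigma$ in the span of $r(\Omega)$ equals $r(x')$ for some $x'\in\Omega$. Apply $\calL(x',y)\ge-g(y_1)$ with $r(x')=\pm\sigma r(x)/\|r(x)\|$. This shows that any $R\ge\big(g(y_1)+\max_{x'\in\Omega}\ip{c}{x'}\big)/\sigma$ works.

\section{Convergence Guarantees}\label{sec:conv}

We track two numbers,
\[
h_k:=g(y_k)-g^\star,\qquad \delta_k:=g(y_k)+\calL_\rho(w_{k+1},y_k).
\]
Since $g(y_k)+\calL(x,y_k)\ge0$ on $\Omega$, we have
\begin{equation}\label{eq:delta}
\delta_k\ge\frac\rho2\|r(w_{k+1})\|^2\ge0 .
\end{equation}

\subsection{Progress of a single step}

Every step reduces one of the two numbers.

\begin{lemma}[One step]\label{lem:step}
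Let $a=(1-\beta)^2/(4\rho D^2)$.
\begin{enumerate}
\item[(i)] At a descent step, $h_{k+1}\le h_k-\beta\delta_k$. Hence $g(y_k)$ never increases.
\item[(ii)] For $k\ge2$, we have $\delta_k\le2\rho D^2\le1/a$.
\item[(iii)] At a null step $k\ge2$, we have $h_{k+1}=h_k$ and $\delta_{k+1}\le\delta_k-a\delta_k^2$.
\end{enumerate}
\end{lemma}

Next, $\delta_k$ controls all three errors, whether or not step $k$ is accepted.

\begin{lemma}[Certificate]\label{lem:cert}
Let $\epsilon>0$ and $\kappa=1+4R^2/(\rho\epsilon)$. For every $k$,
\[
\max\big\{h_k,\ |\ip{c}{w_{k+1}}-p^\star|,\ \|r(w_{k+1})\|\big\}
\ \le\ \delta_k+2R\|r(w_{k+1})\|\ \le\ \frac\epsilon2+\kappa\delta_k .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:step} and~\ref{app:cert}.

\subsection{Sublinear convergence}

\begin{theorem}[Sublinear convergence]\label{thm:main}
For any $\epsilon>0$, $\rho>0$ and $\beta\in(0,1)$, let
\[
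N=\frac{72\,D^2}{\beta(1-\beta)^2}\cdot\frac{\rho}{\epsilon}\Big(1+\frac{4R^2}{\rho\epsilon}\Big)^2 .
\]
Then \alg{} has an iterate $(x_j,y_j)$ with $j\le N+4$ such that
\[
g(y_j)-g^\star\le\epsilon,\qquad |\ip{c}{x_j}-p^\star|\le\epsilon,\qquad \|\A x_j-b\|\le\epsilon .
\]
In particular, $N=\bigO(\epsilon^{-3})$ for fixed $\rho$, $N=\bigO(\epsilon^{-2})$ for $\rho=1/\epsilon$, and $N=\bigO(\epsilon^{-4})$ for $\rho=\epsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, rests on the potential
\begin{equation}\label{eq:V}
V_k=\frac1{\delta_k}+\frac{16\kappa^2}{\beta\,(h_k+\epsilon)} .
\end{equation}
A null step raises the first term by at least $a$. A descent step may discard the bundle, and with it almost all of the first term. However, it raises the second term by at least $1/\delta_k$, which repays that loss. So $V_k$ gains $a$ at every iteration until Lemma~\ref{lem:cert} certifies accuracy $\epsilon$. Up to that time $V_k$ is bounded, and the theorem follows.

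\begin{remark}[Comparison with existing proofs]\rm
The route of \cite{LZ25} needs a minimax argument to reach PBM, a check of the PBM model conditions, convergence of the inexact augmented Lagrangian method to bound $y_k$, and the theorem of \cite{DG23}. That theorem in turn bounds each run of null steps by the exact proximal gap, bounds this gap from below in two regimes, and then counts descent steps and sums run lengths in each regime. Here the runs, the exact proximal gap, and the two regimes do not appear. On the other hand, our factor $(1-\beta)^{-2}$ matches \cite{DG23} but not the sharper $(1-\beta)^{-1}$ of \cite{LZ26}.
\end{remark}

\begin{remark}[Later descent steps]\rm
The argument of \cite{LZ25} concerns all sufficiently late descent steps, and that guarantee also follows. A descent step has $\delta_k\le h_k/\beta$. By Lemma~\ref{lem:cert}, it therefore returns an $\epsilon$-accurate $x_{k+1}$ once $h_k\le\beta\epsilon/(2\kappa)$. By Theorem~\ref{thm:main}, this condition holds permanently after $\bigO(\epsilon^{-6})$ iterations for fixed $\rho$, and after $\bigO(\epsilon^{-2})$ iterations for $\rho=1/\epsilon$. Theorem~\ref{thm:main} also covers executions in which no such descent step occurs; see Remark~\ref{rem:null}.
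\end{remark}

\subsection{Linear convergence under regularity conditions}

For completeness, we also derive the linear rate of \cite[Theorem 6]{LZ25}. Let $d_k$ be the distance from $y_k$ to $\argmin g$.

\begin{theorem}[Linear convergence]\label{thm:linear}
Let $\alpha,\gamma>0$, $\beta\le1/2$ and $\rho\le1/\gamma$. Suppose that, for all $k\ge T$,
\[
h_k\ge\frac\alpha2d_k^2\qquad\text{and}\qquad g(y)\le g_k(y)+\frac\gamma2\|y-y_k\|^2\quad\forall y\in\RR^m .
\]
Then there is a constant $\mu$ such that every step $k\ge T$ is a descent step and satisfies
\[
d_{k+1}\le\frac{d_k}{\sqrt{1+\alpha\rho}},\qquad
\max\big\{h_k,\ \|\A x_{k+1}-b\|^2,\ |\ip{c}{x_{k+1}}-p^\star|^2\big\}\le\mu\, d_k .
\]
\end{theorem}

The statement in \cite{LZ25} has $\rho\ge1/\gamma$ and $x_k$, but its proof uses $\rho\le1/\gamma$ and bounds $x_{k+1}$, as we do. Appendix~\ref{app:linear} is a condensed form of that proof and contains no new idea.

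\section{Conclusion}\label{sec:concl}

The complexity of \alg{} follows from one potential that gains a fixed amount per iteration. Since $\delta_k$ certifies primal and dual accuracy together, the two share the same iteration bound. It would be interesting to find a similar potential for the H\"older-smooth rates of \cite{LZ26}.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:conv}}\label{app:proofs}

At iteration $k$ we abbreviate $w=w_{k+1}$, $z=z_{k+1}$, $v=v_{k+1}$ and $r=r(w)$, so that $z=y_k+\rho r$.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Expanding the square gives, for every $x$,
\begin{equation}\label{eq:expand}
\calL_\rho(x,y_k)=\calL_\rho(w,y_k)+\calL(x,z)-\calL(w,z)+\frac\rho2\|\A(x-w)\|^2 .
\end{equation}
Thus $\calL_\rho(\cdot,y_k)$ and the affine function $\calL(\cdot,z)$ have the same gradient at $w$. By first-order optimality, $w$ also minimizes $\calL(\cdot,z)$ over $\Omega_k$. The predicted drop in \eqref{eq:test} is therefore
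\begin{equation}\label{eq:pred}
P:=g(y_k)-g_k(z)=g(y_k)+\calL(w,z)=\delta_k+\frac\rho2\|r\|^2\ge\delta_k .
\end{equation}

(i) This is immediate from \eqref{eq:test} and \eqref{eq:pred}.

(ii) The function $y\mapsto g(y)+\calL(v_k,y)=\max_{x\in\Omega}\{\calL(v_k,y)-\calL(x,y)\}$ is $D$-Lipschitz and vanishes at $z_k$. Also $\|y_k-z_k\|\le\rho D$, because $y_k$ is either $z_k$ or $z_k-\rho r(w_k)$. Since $v_k\in\Omega_k$,
\[
\delta_k\le g(y_k)+\calL_\rho(v_k,y_k)\le\rho D^2+\tfrac12\rho D^2\le2\rho D^2 .
\]

(iii) Here $y_{k+1}=y_k$, and the failure of \eqref{eq:test} gives
\[
\calL(w,z)-\calL(v,z)=\calL(w,z)+g(z)=P-\big(g(y_k)-g(z)\big)>(1-\beta)P\ge(1-\beta)\delta_k .
\]
Let $t=(1-\beta)\delta_k/(2\rho D^2)$, which lies in $[0,1]$ by (ii). The point $w+t(v-w)$ belongs to $\Omega_{k+1}$, so \eqref{eq:expand} yields
\[
\delta_{k+1}\le\delta_k-t(1-\beta)\delta_k+\tfrac12t^2\rho D^2=\delta_k-\tfrac32a\delta_k^2 .
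\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Put $u=\ip{c}{w}-p^\star$. By Lemma~\ref{lem:step}(i), the bound \eqref{eq:R} applies to $y_k$ as well as to $y^\star$. From $\calL(w,y^\star)\ge p^\star$ and from the definition of $\delta_k$, we get
\[
-u\le\ip{y^\star}{r}\le R\|r\|,\qquad
h_k+u=\delta_k-\ip{y_k}{r}-\frac\rho2\|r\|^2\le\delta_k+R\|r\| .
\]
Since $h_k\ge0$ and $R\ge1$, each of $h_k$, $|u|$ and $\|r\|$ is at most $\delta_k+2R\|r\|$. Finally, the AM--GM inequality and \eqref{eq:delta} give
\[
2R\|r\|\le\frac\epsilon2+\frac{2R^2\|r\|^2}{\epsilon}\le\frac\epsilon2+\frac{4R^2}{\rho\epsilon}\,\delta_k .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose that $\kappa\delta_k>\epsilon/2$ for $k=2,\dots,K$. For these $k$, Lemma~\ref{lem:cert} gives $h_k+\epsilon\le4\kappa\delta_k$. We claim that $V_{k+1}\ge V_k+a$ for $2\le k<K$.

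At a null step the second term of \eqref{eq:V} is unchanged, and Lemma~\ref{lem:step}(iii) gives
\[
V_{k+1}-V_k=\frac{\delta_k-\delta_{k+1}}{\delta_k\delta_{k+1}}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge a .
\]
At a descent step, Lemma~\ref{lem:step}(i) and (ii) give
\[
V_{k+1}-V_k\ \ge\ \frac1{\delta_{k+1}}-\frac1{\delta_k}+\frac{16\kappa^2\delta_k}{(h_k+\epsilon)^2}\ \ge\ \frac1{\delta_{k+1}}\ \ge\ a .
\]
Since $V_2\ge1/\delta_2\ge a$, summing yields
\[
(K-1)\,a\le V_K\le\frac{2\kappa}{\epsilon}+\frac{16\kappa^2}{\beta\epsilon}\le\frac{18\kappa^2}{\beta\epsilon}=Na .
\]
Hence $\kappa\delta_k\le\epsilon/2$ for some $k$ with $2\le k\le N+2$. By Lemma~\ref{lem:cert}, $w_{k+1}$ and $y_k$ are $\epsilon$-accurate, and so is every later dual iterate.

If step $k$ is a descent step, then $x_{k+1}=w_{k+1}$, and we take $j=k+1$. Otherwise $\delta_{k+1}\le\delta_k$, so $w_{k+2}$ is $\epsilon$-accurate too. Since $x_{k+2}\in\{w_{k+1},w_{k+2}\}$, we take $j=k+2$. \qed

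\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $k\ge T$. The closeness assumption at $y=z$, together with \eqref{eq:delta} and \eqref{eq:pred}, gives
\[
g(z)+\calL(w,z)\le\frac{\gamma\rho^2}{2}\|r\|^2\le\frac\rho2\|r\|^2\le\frac P2 .
\]
So $g(y_k)-g(z)\ge P/2$, and the step is a descent step. Let $y^\star$ be the minimizer of $g$ nearest to $y_k$. Using $-g^\star\le\calL(w,y^\star)$, we obtain
\[
\frac\alpha2d_{k+1}^2\le h_{k+1}\le\frac\rho2\|r\|^2+\ip{y^\star-z}{r}
=\frac{\|y_k-y^\star\|^2-\|z-y^\star\|^2}{2\rho}\le\frac{d_k^2-d_{k+1}^2}{2\rho},
\]
which is the contraction. Since $g$ is $D$-Lipschitz, $\beta\delta_k\le h_k\le\min\{h_1,Dd_k\}$. The remaining bounds follow from $\|r\|^2\le2\delta_k/\rho$ and $|\ip{c}{w}-p^\star|^2\le2\delta_k^2+8R^2\|r\|^2$. \qed

\section{The choice $\rho=\epsilon$}\label{app:example}

\begin{proposition}
There are an instance of \eqref{P} satisfying Slater's condition, a point $y_1$, and a sequence $\epsilon_j\to0$ with the following property. For every $\beta\in(0,1)$, some execution of \alg{} with $\rho=\epsilon_j$ needs at least $\frac{3}{16}\,j\,\epsilon_j^{-2}$ iterations to reach $g(y_k)-g^\star\le\epsilon_j$.
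\end{proposition}

\begin{proof}
\emph{A sequence in the plane.} Let $q_1=(\frac12,\frac12)$. Given $q_i$, pick $u_i\in\{\pm e_1,\pm e_2\}$ minimizing $\ip{q_i}{u_i}$, and let $q_{i+1}$ be the point of least norm in $[q_i,u_i]$. No $q_i$ lies on a coordinate axis. Indeed, if $q_i$ is off the axes, then the segment misses $0$. Since $\ip{q_i}{u_i}<0$, the point $q_{i+1}$ is interior to the segment, so $\ip{q_{i+1}}{q_{i+1}-u_i}=0$. This circle meets the axes only at $0$ and $u_i$.

We can therefore choose $\frac12\ge\lambda_1>\lambda_2>\dots>0$ with $\lambda_j^2<\|q_i\|_\infty$ for all $i\le j4^j$.

\emph{The instance.} Let $f$ be the even convex function on $\RR$ with $f(0)=0$, slope $\lambda_j$ on $[2^{-j},2^{1-j}]$, and slope $\lambda_1$ on $[1,\infty)$. Its conjugate $f^*$ has domain $[-\lambda_1,\lambda_1]$ and takes values in $[0,\frac12]$ there. Minimize $\eta$ subject to $(\xi,q)=0$ over
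\[
\Omega=\{(\xi,\eta,q)\in\RR\times\RR\times\RR^2:\ f^*(\xi)\le\eta\le1,\ \|q\|_1\le1\}.
\]
The point $(0,\frac12,0)$ is feasible and interior. The dual function is $g(s,t)=f(s)+\|t\|_\infty$, with $g^\star=0$. Take $y_1=(1,0)$, fix $j$, and set $\lambda=\lambda_j$, $\ell=2^{-j}$ and $\rho=\epsilon_j=\lambda\ell/2$.

\emph{Descent steps.} The choice $\Omega_k=\Omega$ is always allowed. It gives a descent step from $(s,0)$ to $(s',0)$ with $s-s'\in\rho\,\partial f(s')$. Such steps decrease $s$ to $0$, and those ending below $2\ell$ have length at most $\rho\lambda$. So they visit at least $\lambda^{-2}-1$ points of $(\frac32\ell,2\ell)$. Up to and including these visits, the dual gap exceeds $\epsilon_j$.

\emph{Null steps.} On arrival at each such point $(s,0)$, choose $\Omega_k=\{(\lambda,f^*(\lambda),q_1)\}$, which is allowed because $t=0$. Continue with the segments $[w_{k+1},v_{k+1}]$. As $s-\rho\lambda\in(\ell,2\ell)$, induction on $i$ shows that the $i$-th of these iterations has
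\[
w=(\lambda,f^*(\lambda),q_i),\qquad z=(s-\rho\lambda,-\rho q_i),\qquad v=(\lambda,f^*(\lambda),u_i).
\]
For $i\le j4^j$ it is a null step, because $g(z)-g(s,0)=\rho(\|q_i\|_\infty-\lambda^2)>0$. After these $j4^j$ null steps, return to $\Omega_k=\Omega$. The total number of iterations is at least $(\lambda^{-2}-1)\,j4^j\ge\frac3{16}\,j\,\epsilon_j^{-2}$.
\end{proof}

\begin{remark}[Executions without descent steps]\label{rem:null}\rm
Start the same instance at $y_1=0$ with $\Omega_1=\{(0,0,q_1)\}$, and use segments. Then $g(z_{k+1})=\rho\|q_k\|_\infty>g(y_1)$ for all $k$, so every step is null. The primal claim therefore cannot be proved from estimates at descent steps alone. It also depends on the null-step rule $x_{k+1}=w_k$ of \cite[Algorithm 3]{LZ25}: under the rule $x_{k+1}=x_k$, the primal iterate would never move.
\end{remark}

\end{document}
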